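# Instance-Optimal Power Method: Eigenvector Centrality from Sampled Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvector centrality of a node is its entry in the top eigenvector $u$ of the adjacency matrix $A$. Often each entry of $A$ is costly to observe, and only a few centralities are wanted. We study two such tasks: estimating the $k$ largest entries of $u$, and estimating one prescribed entry, both to relative error $\epsilon$. For each task we give an explicit formula for the number of observations needed on every individual graph, and an adaptive power method that attains it without prior knowledge of the graph. The matching lower bound holds even for an algorithm that is told the graph in advance and only has to check it. The bounds agree up to $\epsilon^{-2}$, logarithmic factors, and a polynomial in the inverse relative eigengap. A polynomial loss in the eigengap is shown to be unavoidable. No assumption is made on density, degrees or coherence. For example, if $\lambda$ is the top eigenvalue, then the cost for $k=1$ is $n^2/\lambda^2+n\|u\|_1/(\lambda\|u\|_\infty)$.

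**Keywords:** Adaptive sampling, Eigenvector centrality, Instance optimality

## 1. Introduction

Eigenvector centrality is used to find influential members of social networks and important proteins or neurons in biological ones. In such networks, learning whether two nodes interact may require an experiment. The quantity of interest is usually a short list of leading nodes, or the score of one particular node.

Shin, Zhao and Shomorony (2023) asked whether choosing observations adaptively improves eigenvector estimation. Their Adaptive Power Method (APM) samples the entry $a_{ij}$ with probability roughly proportional to $x_j^2$, where $x$ is the current iterate. In their experiments, adaptivity gives large gains, especially on a sparse graph and on the largest entries of the eigenvector. Their theorem does not explain these gains: it is meaningful only for fairly dense graphs, and their Remark 5 observes that uniform sampling satisfies a slightly better bound. They leave open the problem of estimating only the top-$k$ entries. Later work determined the worst-case cost of approximating the top eigenvector of a bounded matrix (Bhattacharjee et al., 2026; Menand and Waingarten, 2026). Those bounds also give no savings once the top eigenvalue is below $\sqrt n$.

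This leads to two questions. (1) On a given graph, how many observations are needed to find the leading centralities, or the centrality of a given node? (2) Can one algorithm attain this number on all graphs?

We answer both with Algorithm 1, which we call $\mathrm{APM}_1$. It samples in proportion to $x_j$ rather than $x_j^2$, keeps its iterates nonnegative, and gives each row its own budget.

**Theorem 1 (Informal)** *For each of the two tasks, a single algorithm built from $\mathrm{APM}_1$ has the following property. Take any graph whose relative eigengap is bounded below by a constant, and any fixed accuracy. Up to logarithmic factors, the algorithm makes no more observations on that graph than any correct algorithm, including one designed for that graph.*

The formal statements are Theorems 2, 6 and 7. They allow every positive eigengap, and the algorithm is not told the gap.

---

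**Algorithm 1** ADAPTIVE POWER METHOD WITH $\ell_1$ SAMPLING ($\mathrm{APM}_1$)

**Input:** Threshold $\theta\in(0,1]$, row weights $z\in(0,1]^n$, parameters $T,K,b,\hat\lambda$ from (4)
**Output:** Estimate $\hat u\in\mathbb R^n$

1. $x_0\leftarrow\mathbf 1$. Throughout, $m_t$ denotes $\|x_t\|_1$.
2. **for** $t=0,\dots,2T-1$ **do**
3. $\quad b_{t,i}\leftarrow b$ if $t<T$, and $b_{t,i}\leftarrow b+K\sqrt{m_T}\,z_i/(\hat\lambda\theta)$ if $t\ge T$
4. $\quad$ Draw $I_{ij}\sim\mathrm{Bern}(p_{ij})$ independently for $(i,j)\in[n]^2$, with $p_{ij}=\min\{1,\,b_{t,i}\,x_{t,j}/m_t\}$
5. $\quad [A^{(t)}]_{ij}\leftarrow a_{ij}I_{ij}/p_{ij}$ and $x_{t+1}\leftarrow\frac12\big(x_t+A^{(t)}x_t/\hat\lambda\big)$
6. **end for**
7. $\hat u\leftarrow x_{2T}\,m_T/m_{2T}^{3/2}$

---

The two sides of the theorem meet because of nonnegativity. For the algorithm, the variance of a sampled step is bounded by its mean times the largest possible effect of one sample. It therefore suffices to sample each pair in proportion to its influence on the answer. For the lower bound, added edges cannot cancel one another. If any algorithm samples well below these rates, a few edges can be hidden from it that change the answer.

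**Brief summary of related work:** Existing guarantees for general matrices under entry sampling are worst-case and normwise. Instance optimality was recently established for PageRank under adjacency-list queries (Thorup and Wang, 2025; Bertram et al., 2026). Power iteration with $\ell_1$ sampling originates in computational chemistry (Booth et al., 2009; Lim and Weare, 2017). Section 5 describes what we take from these works.

**Notation:** $A=(a_{ij})$ is the adjacency matrix of a simple undirected graph on $[n]$, where $n$ exceeds an absolute constant. A query reveals one entry. We count distinct queries, so no algorithm makes more than $n^2$. The two largest eigenvalues satisfy $\lambda>\lambda_2$, and the *gap* is $\gamma=\min\{1,1-\lambda_2/\lambda\}$. The unit top eigenvector is $u\ge0$, and $u_{(k)}$ is its $k$th largest entry. We write $\|\cdot\|$ for the Euclidean and operator norms. Inequalities between vectors or matrices are entrywise. Put
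$$P=A/\lambda,\qquad N=(I+P)/2,\qquad \rho=1-\gamma/3 .$$
We repeatedly use
$$1\le\lambda\le n,\qquad \lambda\|u\|_\infty\le\|u\|_1,\qquad 1\le\|u\|_1^2\le n,\qquad \|N^t-uu^\top\|\le\rho^t. \tag{1}$$
For $f\ge0$, let $f(J)=\sum_{j\in J}f_j$ and
$$\Phi(f)=\sum_j\min\{1,f_j\}.$$
The function $\Phi$ is monotone, concave and subadditive, and $\Phi(cf)\le c\,\Phi(f)$ for $c\ge1$.

Fix $\epsilon\in(0,1/100]$. The two tasks are as follows.

- $\mathrm{Top}_k$: with $\tau=u_{(k)}$ and $\tau_i=\max\{u_i,\tau\}$, output $\hat u$ such that $|\hat u_i-u_i|\le\epsilon\tau_i$ for all $i$. For $k=n$, this asks for every centrality to relative error.
- $\mathrm{Node}_s$: with $\tau=u_s$, output $\hat u_s$ such that $|\hat u_s-u_s|\le\epsilon u_s$.

All query bounds assume $\tau>0$. We set $L=\lceil(3/\gamma)\log(n/\tau)\rceil$, so that $\rho^L\le\tau/n$. The notation $\tilde O$ hides a fixed polynomial in $L$ and $\log(1/\epsilon)$.

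**Outline:** Section 2 analyzes $\mathrm{APM}_1$ and solves $\mathrm{Top}_k$. Section 3 adds a backward pass and solves $\mathrm{Node}_s$. Section 4 gives the lower bounds and examples. Sections 5 and 6 cover related work and open questions. The longer proofs are in the appendices.

## 2. Adaptive Power Method with $\ell_1$ Sampling

The cost of $\mathrm{Top}_k$ is governed by
$$H_k(A)=\frac{n^2}{\lambda^2}+\sum_{i,j}\min\Big\{1,\frac{u_j}{\lambda\tau_i}\Big\}. \tag{2}$$
The first term pays for locating the part of the graph that carries the top eigenvalue. The second prescribes a sampling rate for each pair. The rate grows with the centrality of the column and falls with the tolerance of the row.

**Theorem 2** *There is an algorithm, given only $n,k,\epsilon$, that solves $\mathrm{Top}_k$ with probability at least $1-n^{-5}$ on every graph with $\gamma>0$. Its expected number of queries is $\tilde O(\epsilon^{-2}H_k(A))$.*

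**Sampled steps:** All our iterations have the form
$$p_{ij}=\min\Big\{1,\frac{x_{t,j}}{\hat\lambda h_{t,i}}\Big\},\qquad x_{t+1}=\frac12\Big(x_t+\frac{A^{(t)}x_t}{\hat\lambda}\Big), \tag{3}$$
where $A^{(t)}$ is built as in Algorithm 1, with $0/0=0$. The *grain* $h_{t,i}>0$ may depend on the past. It bounds the amount that one randomly sampled entry adds to coordinate $i$. Algorithm 1 uses $h_{t,i}=m_t/(\hat\lambda b_{t,i})$. Each step is unbiased, so
$$\mathbb E x_t=M^tx_0,\qquad\text{where } M=(I+A/\hat\lambda)/2 .$$

**Choice of parameters:** The top eigenvalue and the gap can be estimated within the first term of (2). The following lemma is proved in Appendix A.

**Lemma 3** *Each of the following can be computed with probability at least $1-n^{-10}$.*

1. *For given $\xi\in(0,1)$, a number $\hat\lambda\in[\lambda,(1+\xi)\lambda]$, using $\mathrm{poly}(\log n,1/\xi)\,n^2/\lambda^2$ expected queries.*
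2. *A number $\hat\gamma\le\gamma$ with $1/\hat\gamma=O(\log n/\gamma)$, using $\mathrm{poly}(\log n,1/\gamma)\,n^2/\lambda^2$ expected queries.*

Given $\hat\gamma\le\gamma$, a threshold $\theta$, and an accuracy $\eta\in(0,1/100]$, we take
$$T=\Big\lceil\frac3{\hat\gamma}\log\frac{n^3}{\eta\theta}\Big\rceil,\quad \lambda\le\hat\lambda\le\Big(1+\frac1{2T}\Big)\lambda,\quad K=\frac{800\,T^2\log(nT)}{\eta^2},\quad b=\frac{100Kn}{\hat\lambda^2}. \tag{4}$$
Since $0\le M\le N$, we have $M^tu\le u$ and $0\le[M^t]_{ij}\le1$.

**Error propagation:** We bound the error of each nonnegative linear functional of the iterate separately. This avoids the Euclidean norm of the noise, which can exceed the signal at our sampling rates.

**Lemma 4** *Run (3) from a fixed $x_0\ge0$. Fix $f\ge0$ and $1\le t\le2T$. With probability at least $1-(nT)^{-20}$,*
$$\big|\langle f,x_t\rangle-\langle f,M^tx_0\rangle\big|\le\eta\Big(\langle f,M^tx_0\rangle+K\max_{r<t,\;i}h_{r,i}\,[M^{t-1-r}f]_i\Big).$$

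**Lemma 5** *Run Algorithm 1 with parameters (4), and put*
$$\Gamma_a=\theta\max_{0\le t\le T,\;i}\,[M^t]_{ai}/z_i .$$
*There is an absolute constant $C_1\ge1$ such that, with probability at least $1-n^{-15}$,*
$$|\hat u_a-u_a|\le C_1\eta\,(u_a+\Gamma_a)\qquad\text{for all }a .$$
*The expected number of queries is*
$$O(TK)\Big(\frac{n^2}{\lambda^2}+\sum_i\Phi\Big(\frac{z_i\,u}{\lambda\theta}\Big)\Big).$$

Both lemmas are proved in Appendix B.

**Proof of Theorem 2** Compute $\hat\gamma$ and set $\eta=\epsilon/(6C_1)$. Run rounds with $\theta=1,\frac12,\frac14,\dots$. In each round, compute $\hat\lambda$ and run Algorithm 1 with fresh randomness. The first round uses $z=\mathbf 1$. Later rounds use $z_i=\theta/(\hat u_i+\theta)$, where $\hat u\ge0$ is the preceding output. Stop as soon as $\hat u_{(k)}\ge2\theta$. If $\theta$ falls below $2^{-n}$, read the whole matrix and answer exactly.

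There are at most $n+1$ rounds, so all applications of Lemmas 3 and 5 succeed with probability at least $1-n^{-5}$. Failures contribute $O(1)$ to the expected cost. Assume that none occurs. We claim that every round satisfies
$$|\hat u_a-u_a|\le\tfrac\epsilon2(u_a+\theta)\qquad\text{for all }a. \tag{5}$$
Indeed, $z_i$ is within a factor $2$ of $\theta/(u_i+\theta)$. This is clear in the first round, and later it follows from (5) for the preceding round. Since $[M^t]_{ai}u_i\le u_a$ and $[M^t]_{ai}\le1$,
$$\Gamma_a\le2\max_{t,i}\,[M^t]_{ai}(u_i+\theta)\le2(u_a+\theta).$$
Lemma 5 now gives (5).

By (5), $|\hat u_{(k)}-\tau|\le\frac\epsilon2(\tau+\theta)$. Thus a round can stop only if $\theta\le\tau$, and it must stop if $\theta\le\tau/3$. The first fact and (5) give correctness. The second shows that every executed round has $\theta>\tau/6$. Hence $z_i/\theta\le12/\tau_i$, and each of the $O(L)$ rounds costs $\tilde O(\epsilon^{-2}H_k)$. Finally, $\theta$ falls below $2^{-n}$ only if $\tau<6\cdot2^{-n}$, in which case $n^2=O(L^2)$. ■

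## 3. Adaptive Power Method with a Backward Pass

To estimate one entry $u_s$, Lemma 5 says that row $i$ should be weighted by its influence on $s$. Define the *influence vector* $w$ by
$$w_i=\sup_{t\ge0}\,[N^t]_{si}.$$
Then $0\le w\le\mathbf 1$, $w_s=1$, and $M^te_s\le w$ for all $t$. The cost of $\mathrm{Node}_s$ is governed by
$$H^s(A)=\frac{n^2}{\lambda^2}+\sum_{i,j}\min\Big\{1,\frac{w_iu_j}{\lambda u_s}\Big\}+n\min\{D_1,D_2\}, \tag{6}$$
where
$$D_1=\frac{\|w\|_1\|u\|_1}{\lambda^2u_s},\qquad D_2=\inf_{g>0}\Big[\Phi\Big(\frac w{\lambda g}\Big)+\Phi\Big(\frac{g\,u}{\lambda u_s}\Big)\Big].$$
The middle term of (6) accounts for edges that join a central node to a node that influences $s$. The last term accounts for paths of length two between such nodes. The middle node of such a path may be entirely unimportant in $A$ itself.

**Theorem 6** *There is an algorithm, given only $n,s,\epsilon$, that solves $\mathrm{Node}_s$ with probability at least $1-n^{-5}$ on every graph with $\gamma>0$. Its expected number of queries is $\tilde O(\epsilon^{-2}H^s(A))$.*

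**Proof** We use the same $\eta$, rounds and fallback as in Theorem 2, and stop when $\hat u_s\ge2\theta$. In each round we first find weights satisfying
$$z_i\ge[M^t]_{si}\qquad\text{for all } i \text{ and all } t\le T, \tag{7}$$
and then run Algorithm 1. Under (7), $\Gamma_s\le\theta$, so (5) holds for $a=s$. As before, this gives correctness and $\theta>u_s/6$ in every executed round. There are two ways to obtain (7), both by running (3) for $T$ steps from $x_0=e_s$.

**Estimating the total influence:** Use the grain $h_{t,i}=m_t/(\hat\lambda b)$. This costs at most $Tnb$ expected queries. Let $W=\max_{t\le T}\|M^te_s\|_1$, so $1\le W\le\|w\|_1$. Apply Lemma 4 with $f=\mathbf 1$ for each $t\le T$. Suppose inductively that $m_r\le2W$ for $r<t$. Then $Kh_{r,i}\le\lambda W/(25n)$. Also, $\|M^\ell\mathbf 1\|_\infty\le6n/\lambda$ for all $\ell$, by (11) in Appendix B. Therefore
$$\big|m_t-\|M^te_s\|_1\big|\le2\eta W,$$
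which continues the induction. Thus $\hat W=2\max_{t\le T}m_t$ lies in $[W,3W]$.

For $i\ne s$ we have $[M^{t+1}]_{si}\le\frac12[M^t]_{si}+W/(2\lambda)$, and hence $[M^t]_{si}\le W/\lambda$ for $t\le T$. So (7) holds with $z_s=1$ and $z_i=\min\{1,2\hat W/\hat\lambda\}$ for $i\neq s$. For these weights,
$$\sum_i\Phi\Big(\frac{z_iu}{\lambda\theta}\Big)\le\Phi\Big(\frac{w_su}{\lambda\theta}\Big)+\frac{6n\|w\|_1\|u\|_1}{\lambda^2\theta}.$$
This version therefore costs $\tilde O(\epsilon^{-2})$ times (6), with $D_1$ in place of the minimum.

**Estimating the large influences:** For $g>0$, use the constant grain $g/K$. Since $\mathbb Ex_t\le w$, Jensen's inequality bounds the expected cost by $TKn\,\Phi(w/(\lambda g))$. Lemma 4 with $f=e_i$ gives
$$|x_{t,i}-[M^t]_{si}|\le\eta\,([M^t]_{si}+g)\qquad\text{for all } i \text{ and } t\le T .$$
Hence $z_i=\min\{1,\,g+2\max_{t\le T}x_{t,i}\}$ satisfies (7), and $z_i\le3(w_i+g)$. For these weights,
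$$\sum_i\Phi\Big(\frac{z_iu}{\lambda\theta}\Big)\le3\sum_i\Phi\Big(\frac{w_iu}{\lambda\theta}\Big)+3n\,\Phi\Big(\frac{gu}{\lambda\theta}\Big).$$
It suffices to try the values $g=2^j\theta/n\le2n$, for integers $j\ge0$. Rounding within this grid loses a factor $2$. Moving below the grid can only reduce the term $n\Phi(gu/(\lambda\theta))$, and moving above it can only reduce $n\Phi(w/(\lambda g))$. At the respective ends of the grid, these terms are already at most $n/\lambda\le n^2/\lambda^2$. The best grid value therefore costs $\tilde O(\epsilon^{-2})$ times (6), with $D_2$ in place of the minimum.

**Combining the versions:** Run all $O(\log(n/\theta))$ versions in parallel, one query at a time, and use the first that finishes. The expected cost is at most the number of versions times one plus the smallest expected cost. There are $O(n^2)$ versions over all rounds. By a union bound, with probability at least $1-n^{-5}$ all of them would be correct if run to completion. Selecting the fastest therefore preserves correctness. ■

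## 4. Lower Bounds on Every Graph

For a task $\Pi$ and a graph $A$ with gap $\gamma$, consider all randomized algorithms that solve $\Pi$ with probability at least $0.9$ on every $n$-node graph with gap at least $\gamma/2$. Let $\mathrm{Opt}(\Pi,A)$ be the infimum of their expected numbers of queries **on $A$**. Such an algorithm may store $A$ and its eigenvector, spot-check the input, and read everything if it sees a discrepancy.

We also consider a weaker task, which shows that the cost of $\mathrm{Top}_k$ does not come from reporting all $n$ coordinates.

- $\mathrm{List}_k$: output a set $S$ of $k$ nodes and values $\hat u_i\in[u_i/2,2u_i]$ for $i\in S$, such that $u_j\le2\min_{i\in S}u_i$ for every $j\notin S$.

**Theorem 7** *For every graph $A$ with $\gamma>0$, and every $k$ or $s$ with $\tau>0$:*

1. $H_k(A)\le O(L^2)\,(\mathrm{Opt}(\mathrm{Top}_k,A)+1)$.
2. $H_k(A)\le O(L^2)\,(\mathrm{Opt}(\mathrm{List}_k,A)+1)+O(n)$.
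3. $H^s(A)\le O(L^3)\,(\mathrm{Opt}(\mathrm{Node}_s,A)+1)$*, even if $u_s$ is required only within a factor $2$.*

*Consequently, the algorithms of Theorems 2 and 6 make $\tilde O(\epsilon^{-2})(\mathrm{Opt}+1)$ expected queries on every such instance.*

The proof is in Appendix C. Each term of (2) and (6) corresponds to one kind of hidden modification: a clique, a set of direct edges, or a set of paths of length two.

The factor separating our algorithms from $\mathrm{Opt}$ depends polynomially on $1/\gamma$. The next result, proved in Appendix D, shows that some such dependence is necessary.

**Proposition 8** *Let $\epsilon=1/100$, let $\delta>0$ be small, and let $n\ge C/\delta^2$ be even, where $C$ is a large constant. Consider any algorithm that solves $\mathrm{Node}_s$ with probability $0.9$ on all graphs with positive gap. It makes $\Omega(\delta^{-2})$ expected queries on some graph $A$ with $\gamma=\Theta(\delta)$, $u_s=\Theta(n^{-1/2})$ and $\mathrm{Opt}(\mathrm{Node}_s,A)=O(\delta^{-1})$.*

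In the following examples the gap is constant.

**The most central node:** For $k=1$, formula (2) becomes
$$H_1(A)=\frac{n^2}{\lambda^2}+\frac{n\|u\|_1}{\lambda\|u\|_\infty}\le\frac{2n^2}\lambda .$$
If $\lambda=\Theta(n)$, then $H_1=O(n)$ and $\|u\|_\infty\le\sqrt n/\lambda=O(n^{-1/2})$. Up to logarithms, we recover the $n/\epsilon^2$ bound of Shin et al. (2023), now with an entrywise guarantee. If $\lambda=\Theta(\sqrt n)$, the general bounds for bounded matrices give $n^2$. Here the cost is $n^{3/2}$ on a regular graph, and only $n$ on any graph with $\|u\|_1=O(\lambda\|u\|_\infty)$, such as a star.

**Selective refinement:** One can solve $\mathrm{Top}_k$ with accuracy $1/100$ and then refine only the candidates. This gives all nodes with $u_s\ge\tau$ to relative error $\epsilon$ with
$$\tilde O\Big(H_k+\epsilon^{-2}\sum_{s:\,u_s\ge\tau/2}H^s\Big)$$
expected queries.

**Remark 9 (Comparison with non-adaptive sampling)** *Take a clique on $m=\lfloor n^{1/3}\rfloor$ nodes, attach one leaf to each, and leave the other nodes isolated. For $k=2m$, we have $H_k=O(n^2/m^2+nm)=O(n^{4/3})$. A non-adaptive algorithm needs $\Omega(n^2)$ queries, even if it must succeed only on graphs with gap at least $\gamma/2$ and top eigenvalue in $[\lambda,2\lambda]$. Indeed, after a random relabeling it queries every pair with the same probability $q$. Each clique node has centrality $\lambda\tau$. Joining an isolated node to $33$ clique nodes stays within this class, and contradicts (17) in Appendix C unless $33(10q+128L^2/\lambda^2)>1$. Hence $q=\Omega(1)$.*

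## 5. Related Work

The closest work is that of Shin et al. (2023), from which we take the model, the top-$k$ question, and the idea of letting the iterate determine the sampling probabilities. Their analysis uses the noisy power method of Hardt and Price (2014), which requires the noise to be small in norm. Kamath et al. (2020) find the largest entries of a singular vector adaptively under a rank-one model. Ruggeri and De Bacco (2019) propose a node-sampling method for eigenvector centrality.

For symmetric matrices with bounded entries, Bhattacharjee et al. (2024) and Swartworth and Woodruff (2025) approximate eigenvalues to additive error $\delta n$. Bhattacharjee et al. (2026) and Menand and Waingarten (2026) show that, up to logarithms, $n/\delta^2$ queries are necessary and sufficient in the worst case to approximate the dominant eigenvector, with residual or Rayleigh-quotient error $\delta n$. They also give access to individual coordinates after about $\delta^{-4}$ queries of preprocessing. These results allow signed entries and need no gap. They become informative when $\delta<\lambda/n$, where the two costs are at least $n^3/\lambda^2$ and $n^4/\lambda^4$. They do not bound the relative error of a coordinate, and their lower bounds concern particular hard distributions.

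Sampling a power iteration in proportion to $|x_j|$ underlies full configuration interaction quantum Monte Carlo (Booth et al., 2009) and fast randomized iteration (Lim and Weare, 2017). Lu and Wang (2020) analyze both as inexact power methods. Our additions are the row budgets, the entrywise analysis, and optimality on each graph. Lemma 3 uses the squared-row-norm sampling of Frieze et al. (2004), and we regard it as a variant of known results.

Instance optimality is due to Fagin et al. (2003). In query models, the benchmark is essentially randomized certificate complexity (Aaronson, 2008; Grossman et al., 2020). Borgs et al. (2014) find all nodes of large PageRank in sublinear time, and Lofgren et al. (2016) estimate personalized PageRank bidirectionally. Thorup and Wang (2025) and Bertram et al. (2026) prove instance optimality for bidirectional PageRank estimators, under conditions on the graph or on knowledge of $n$. The balance between two searches in $D_2$ parallels theirs. In their model, a random neighbor costs one query and the walk has explicit transition probabilities and a fixed damping factor. Here edges must be discovered, and the normalization of the walk depends on the whole unknown graph.

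## 6. Discussion and Conclusion

We determined, graph by graph, the number of entry queries needed for the leading centralities and for a single centrality. At constant gap and accuracy, computing these quantities costs only logarithmic factors more than checking them. The formulas also show where adaptivity saves queries: columns of low centrality can be sampled rarely.

Several questions remain. We have not optimized the polynomial in $L$, and Proposition 8 shows only that the loss for $\mathrm{Node}_s$ is at least linear in $1/\gamma$. We do not know whether an instance-optimal algorithm exists for an arbitrary prescribed set of nodes, whose backward passes could share queries. Finally, both sides of our analysis use symmetry, so directed graphs remain open.

## Appendix A. Proof of Lemma 3

**A trace estimator:** Let $d_i$ be the degree of $i$. Fix a guess $\Lambda\in(0,n]$, a length $\ell\ge2$, and a number $\kappa\ge\ell$. Put
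$$r_i=\kappa(d_i+\Lambda)/\Lambda^2 .$$
Query $\mathrm{Poisson}(\kappa n^2/\Lambda^2)$ uniform pairs $(i,j)\in[n]^2$, keeping $i$ whenever $a_{ij}=1$. Then add $\mathrm{Poisson}(\kappa n/\Lambda)$ uniform nodes. The resulting multiplicities of the nodes are independent $\mathrm{Poisson}(r_i)$ variables. Let $\Delta$ be the diagonal matrix whose $i$th entry is the multiplicity of $i$ divided by $r_i$. With independent copies $\Delta_1,\dots,\Delta_\ell$, define
$$X_\ell=\operatorname{tr}(\Delta_1A\Delta_2A\cdots\Delta_\ell A)\ge0 .$$
Then $\mathbb EX_\ell=\operatorname{tr}A^\ell$. We claim that if $\Lambda\le\lambda$, then
$$\operatorname{Var}(X_\ell/\lambda^\ell)\le(2\ell/\kappa)\operatorname{tr}P^\ell. \tag{8}$$

We have $P_{ij}\le1/\lambda$, and $[P^t]_{ij}\le\|Pe_i\|\|Pe_j\|=\sqrt{d_id_j}/\lambda^2$ for $t\ge2$. Since $r_i/\kappa\ge d_i/\lambda^2+1/\lambda$, it follows that
$$[P^t]_{ij}\le\sqrt{r_ir_j}/\kappa\qquad(t\ge1). \tag{9}$$
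Expand $\mathbb EX_\ell^2/\lambda^{2\ell}$ as a sum over pairs of closed walks, using $\mathbb E[\Delta_{ii}\Delta_{jj}]=1+\mathbb 1\{i=j\}/r_i$. Group the terms by the set of positions at which the second summand is chosen. The empty set contributes $(\operatorname{tr}P^\ell)^2$. A set of $p\ge1$ positions, with cyclic spacings $t_1,\dots,t_p$, contributes
$$\sum_{v_1,\dots,v_p}\ \prod_{a=1}^p\frac{[P^{t_a}]_{v_av_{a+1}}^2}{r_{v_a}}\le\kappa^{-p}\operatorname{tr}P^\ell\qquad(v_{p+1}=v_1).$$
Here we applied (9) to one factor of each square. Summing, and using $(1+1/\kappa)^\ell-1\le2\ell/\kappa$, proves (8).

The rates $r_i$ are unknown. For each sampled node, we estimate $d_i$ from $O(\ell^2(n/\Lambda)\log n)$ uniform entries of its row. By a Chernoff bound, the error is at most $(d_i+\Lambda)/(200\ell)$ with probability $1-n^{-20}$. Every term of $X_\ell$ is nonnegative, so using the estimated rates changes $X_\ell$ by at most $1\%$. We reuse these degree estimates across repetitions. Below, a *median* is taken over $O(\log n)$ independent repetitions, which raises a success probability of $0.9$ to $1-n^{-15}$.

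Since $\sum_id_i\le n\lambda$, we have $\sum_ir_i=O(\kappa n/\lambda)$ whenever $\Lambda\ge\lambda/8$. Evaluating $X_\ell$ requires only the entries between consecutive samples. The total expected cost is then $\mathrm{poly}(\kappa,\log n)\,n^2/\lambda^2$.

**The top eigenvalue:** Take an even $\ell=\Theta(\log n)$ with $2^\ell\ge20n$, and take $\kappa=1000\ell$. Note that $1\le\operatorname{tr}P^\ell\le n$. For any $\Lambda$, Markov's inequality shows that the median $\tilde X$ satisfies $\tilde X^{1/\ell}\le2\lambda$. If $\Lambda\le\lambda$, then (8) and Chebyshev's inequality give
$$\lambda^\ell/2\le\tilde X\le2n\lambda^\ell .$$
Try $\Lambda=n,n/2,\dots$, and stop when $\tilde X^{1/\ell}\ge2\Lambda$. This can happen only if $\Lambda\le\lambda$, and it must happen if $\Lambda\le\lambda/4$. We thus obtain $\Lambda\in[\lambda/8,\lambda]$. If the search fails and $\Lambda$ drops below $1/8$, read the whole matrix.

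With this $\Lambda$, repeat the estimate with an even $\ell=O(\xi^{-1}\log n)$ such that $(4n)^{1/\ell}\le1+\xi$, again with $\kappa=1000\ell$. Return $\hat\lambda=(2\tilde X)^{1/\ell}$.

**The gap:** For $m=2,4,8,\dots$, consider
$$\varphi_m=\operatorname{tr}N^m=2^{-m}\sum_{\ell=0}^m\binom m\ell\operatorname{tr}P^\ell\ \ge1 .$$
Replace $\operatorname{tr}P^\ell$ by $X_\ell/\lambda^\ell$, where $X_0=n$ and $X_1=0$. By (8) and convexity, the resulting estimator has variance at most $(2m/\kappa)\varphi_m$. Take $\kappa$ to be a large multiple of $m$, and use $\hat\lambda$ with $\xi=1/(100m)$ in place of $\lambda$. The median is then within $5\%$ of $\varphi_m$. Return $\hat\gamma=1/m$ for the first $m$ whose estimate is at most $1.2$.

At that point $\varphi_m\le3/2$. The eigenvalues of $N$ are nonnegative, so $((1+\lambda_2/\lambda)/2)^m\le1/2$. Bernoulli's inequality gives $\gamma\ge1/m$. Conversely, if $m\ge(2/\gamma)\log(10n)$, then $\varphi_m\le1.1$ and the test accepts. If $m$ exceeds $n$, read the whole matrix, at cost $n^2\le m^2$. There are $O(\log n)$ stages in all, so a union bound completes the proof. ■

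## Appendix B. Proofs of Lemmas 4 and 5

We use Bernstein's inequality in the following form. Consider a sum of independent centered variables, each bounded by $\beta$ in absolute value, with total variance at most $v$. With probability at least $1-2e^{-\ell}$, its absolute value is at most $\sqrt{2\ell v}+\ell\beta$.

**Proof of Lemma 4** Put $Y_r=\langle M^{t-r}f,x_r\rangle$, so that $Y_0=\langle f,M^tx_0\rangle$ and $Y_t=\langle f,x_t\rangle$. For $r<t$, let $g=M^{t-1-r}f$ and $\beta_r=\max_ih_{r,i}g_i$. Then
$$Y_{r+1}-Y_r=\sum_{i,j:\ 0<p_{ij}<1}\frac{g_i\,a_{ij}\,x_{r,j}}{2\hat\lambda}\Big(\frac{I_{ij}}{p_{ij}}-1\Big).$$
Given the past, the summands are independent and centered. In each of them $x_{r,j}/(\hat\lambda p_{ij})=h_{r,i}$. So each is bounded by $\beta_r$, and the total variance is at most
$$\beta_r\sum_{i,j}\frac{g_ia_{ij}x_{r,j}}{2\hat\lambda}\le\beta_rY_r .$$
Take $\ell=25\log(nT)$, $\delta=\eta/(4T)$ and $\beta=\max_r\beta_r$. With probability at least $1-4Te^{-\ell}\ge1-(nT)^{-20}$, every $r<t$ satisfies
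$$|Y_{r+1}-Y_r|\le\sqrt{2\ell\beta_rY_r}+\ell\beta_r\le\delta Y_r+2\ell\beta/\delta .$$
Hence $|Y_{r+1}-Y_0|\le(1+\delta)|Y_r-Y_0|+\delta(Y_0+2\ell\beta/\delta^2)$. Since $K=2\ell/\delta^2$ and $t\delta\le\eta/2$,
$$|Y_t-Y_0|\le\big((1+\delta)^t-1\big)(Y_0+K\beta)\le\eta(Y_0+K\beta).\qquad■$$

**Proof of Lemma 5** Let $Z=\|u\|_1^2\in[1,n]$, and let $\mu=(1+\lambda/\hat\lambda)/2$ be the top eigenvalue of $M$. By (4),
$$\tfrac12\le\mu^{2T}\le1,\qquad\|M^t-\mu^tuu^\top\|\le\rho^t,\qquad\rho^T\le\eta\theta/n^3. \tag{10}$$
Put $\zeta_t=Z+n\rho^t\le2n$. Since $\rho\ge2/3$ and $Z\le n$, we have $\zeta_t\le\frac32\zeta_{t+1}$ and $\zeta_r\zeta_t\le3n\zeta_{r+t}$. Moreover,
$$\|M^t\mathbf 1\|_1\le\zeta_t,\qquad\|M^t\mathbf 1\|_\infty\le3\zeta_t/\lambda. \tag{11}$$
The first bound follows from (10). The second holds at $t=0$, and follows inductively from
$$\|M^{t+1}\mathbf 1\|_\infty\le\tfrac12\|M^t\mathbf 1\|_\infty+\frac{\|M^t\mathbf 1\|_1}{2\lambda}\le\frac{2\zeta_t}\lambda\le\frac{3\zeta_{t+1}}\lambda .$$

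We work on the event that Lemma 4 holds for $f=\mathbf 1$ and all $t\le2T$, and for every $f=e_a$ with $t=2T$. This event has probability at least $1-n^{-15}$.

**Total mass:** Since $b_{r,i}\ge b$ and $\hat\lambda\le2\lambda$,
$$Kh_{r,i}\le\frac{\lambda m_r}{50n}. \tag{12}$$
Suppose that $m_r\le2\zeta_r$ for all $r<t$, which is true for $r=0$. By (11) and (12),
$$Kh_{r,i}[M^{t-1-r}\mathbf 1]_i\le\frac{6\,\zeta_r\zeta_{t-1-r}}{50n}\le\zeta_t .$$
Thus $|m_t-\mathbf 1^\top M^t\mathbf 1|\le2\eta\zeta_t$, and the induction continues. For $T\le t\le2T$ we have $n\rho^t\le\eta Z$, so
$$m_t=(1\pm8\eta)\,\mu^tZ\in[Z/3,\,2Z]. \tag{13}$$

**Individual coordinates:** Take $f=e_a$ and $t=2T$. For $r<T$, (12) gives $Kh_{r,i}\le\lambda$. By (1) and (10),
$$Kh_{r,i}[M^{2T-1-r}]_{ai}\le\lambda(u_au_i+\rho^T)\le\sqrt Z\,u_a+\theta .$$
For $r\ge T$, the extra row budget and (13) give
$$Kh_{r,i}\le\frac{m_r\theta}{\sqrt{m_T}\,z_i}\le\frac{4\sqrt Z\,\theta}{z_i},$$
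and hence $Kh_{r,i}[M^{2T-1-r}]_{ai}\le4\sqrt Z\,\Gamma_a$. Also, $\Gamma_a\ge\theta$ and $[M^{2T}\mathbf 1]_a=\mu^{2T}\sqrt Z\,u_a\pm\eta\theta$. Therefore
$$x_{2T,a}=\mu^{2T}\sqrt Z\,u_a\pm O(\eta)\sqrt Z\,(u_a+\Gamma_a).$$
By (13), $m_T/m_{2T}^{3/2}=(1\pm O(\eta))/(\mu^{2T}\sqrt Z)$. Multiplying gives the error bound.

**Number of observations:** The base budget $b$ accounts for at most $2Tnb=O(TKn^2/\lambda^2)$ expected queries. For $t\ge T$, whenever (13) holds at times $T$ and $t$, the extra budget increases $p_{ij}$ by at most
$$\min\Big\{1,\frac{5Kz_i\,x_{t,j}}{\lambda\theta\sqrt Z}\Big\}.$$
This expression is concave in $x_{t,j}$, and $\mathbb Ex_{t,j}=[M^t\mathbf 1]_j\le\sqrt Z\,u_j+\sqrt n\rho^T$. Its unconditional expectation is therefore at most
$$5K\min\Big\{1,\frac{z_iu_j}{\lambda\theta}\Big\}+\frac{5K}{n^2}.$$
Sum over $i,j,t$. The event that (13) fails adds at most $n^2\cdot n^{-15}$ per step. ■

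## Appendix C. Proof of Theorem 7

A solution of $\mathrm{Top}_k$ yields a solution of $\mathrm{List}_k$ by listing the $k$ largest entries of $\hat u$. Indeed, $\hat u_{(k)}=(1\pm\epsilon)\tau$. So listed nodes have $u_i\ge(1-2\epsilon)\tau$, and unlisted nodes have $u_j\le\frac{1+\epsilon}{1-\epsilon}\tau$. Everything proved below for $\mathrm{List}_k$ thus applies to $\mathrm{Top}_k$. For $\mathrm{Node}_s$, we assume only a factor-$2$ guarantee.

Fix an algorithm as in the definition of $\mathrm{Opt}$. Let $q_{ij}$ be the probability that it queries the pair $\{i,j\}$ on input $A$. Its expected cost on $A$ is at least $R=\sum_{i<j}q_{ij}$. Call a graph $A'$ *confusable* if it has gap at least $\gamma/2$ and differs from $A$ only on a set $F$ of pairs with $q(F)\le1/10$. We write $\lambda',u'$ for its top eigenpair.

Run the algorithm on $A$ and on a confusable $A'$ with the same random bits. With probability at least $0.7$, the output on $A$ is valid for both. Hence
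$$u_s/4\le u'_s\le4u_s\quad(\mathrm{Node}_s),\qquad\qquad u'_v\le8\tau_v\ \text{ for all }v\quad(\mathrm{List}_k). \tag{14}$$
For the second claim, a listed node has $u'_v\le4u_v$. An unlisted node has $u'_v\le2\min_Su'_i\le8\min_Su_i\le8\tau$.

### C.1 Hiding a clique

**Lemma 10** *For either task, $n^2/\lambda^2=O(R+1)$.*

**Proof** Let $r=\lceil4\lambda\rceil$ and $B=10^{10}$. If $Br>n/3$, then $n^2/\lambda^2=O(1)$. Otherwise, suppose for a contradiction that $R\le n^2/(100Br)^2$.

For a set $Q$ of size $r'\in\{r,Br\}$, let $A'$ be obtained by making $Q$ a clique. Then $r'-1\le\lambda'\le r'+\lambda$. The graph $A'$ is the sum of a clique and a subgraph of $A$. By Weyl's inequality its second eigenvalue is at most $\lambda$, so its gap is at least $2/3$. If $Q$ is a uniform subset of any fixed set of at least $n/3$ nodes, the expected $q$-mass of the pairs in $Q$ is at most $10^{-3}$. So $A'$ is confusable with probability at least $0.99$.

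Put $y=(A'-A)u'=(\lambda'I-A)u'$. This vector is supported on $Q$, and
$$u'=\sum_{t\ge0}\frac{A^ty}{(\lambda')^{t+1}},\qquad0\le y_j\le\sqrt{r'},\qquad\|y\|\ge\lambda'-\lambda\ge r'/2. \tag{15}$$
In particular, $\|y\|_1\ge\|y\|^2/\|y\|_\infty\ge(r')^{3/2}/4$.

*The task $\mathrm{Node}_s$.* For $j\ne s$, let $G(j)=\sum_{t\ge1}[A^t]_{sj}(2r)^{-t}$, and let $\bar G$ be a median of these numbers. Choose a confusable $A'$ whose clique has size $r$ and lies among the nodes with $G\ge\bar G$. Since $\lambda'\le2r$, (15) gives
$$u'_s\ge\bar G\|y\|_1/(2r)\ge\bar G\sqrt r/8 .$$
Next choose a confusable $A''$ whose clique has size $Br$ and lies among the nodes with $G\le\bar G$. Since $\lambda''\ge Br/2$, each node $j$ of this clique satisfies $\sum_{t\ge1}[A^t]_{sj}(\lambda'')^{-t}\le4\bar G/B$. Hence
$$u''_s\le\frac2{Br}\cdot(Br)^{3/2}\cdot\frac{4\bar G}B=8\bar G\sqrt{r/B}\le\frac{64}{\sqrt B}\,u'_s .$$
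But (14) gives $u''_s\ge u'_s/16>0$, a contradiction.

*The task $\mathrm{List}_k$.* For a clique of size $r$, we have $r/2\le\|y\|\le r^{3/2}\|u'\|_\infty$. Choosing it to be confusable and using (14) gives $\|u\|_\infty\ge1/(16\sqrt r)$.

Now choose $Q\subseteq[n]$ uniformly with size $r'=Br$, independently of the algorithm. Let $a$ be the most central node in the list produced on $A$. With probability at least $0.99\cdot0.7>1/2$, this list is valid for both $A$ and $A'$. In that case
$$u'_a\ge u_a/4\ge\|u\|_\infty/8\ge1/(128\sqrt r).$$
On the other hand, $a$ is independent of $Q$, and $[A^t\mathbf 1]_a\le\mathbf 1^\top A^{t-1}\mathbf 1\le n\lambda^{t-1}$ for $t\ge1$. By (15) and $\lambda'\ge r'/2$,
$$\mathbb Eu'_a\le\sqrt{r'}\cdot\frac{r'}n\cdot\frac2{r'}\Big(1+\frac{4n}{r'}\Big)\le\frac{10}{\sqrt{r'}} .$$
Markov's inequality bounds the probability above by $1280/\sqrt B<1/2$, a contradiction. ■

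### C.2 Hiding a small set of edges

Give each pair $i\ne j$ the *cost*
$$c_{ij}=10q_{ij}+128L^2/\lambda^2 .$$
Let $c_v=\sum_{j\ne v}c_{vj}$ and $\tilde R=\sum_vc_v$. By the definition and Lemma 10,
$$64\,n^2/\lambda^2\le\tilde R\le O(L^2)(R+1).$$
Call a set $F$ of pairs *cheap* if its total cost is at most $1$. We identify $F$ with its adjacency matrix.

**Lemma 11** *If $F$ is cheap, every graph that differs from $A$ only within $F$ is confusable. If $A'$ is the union of $A$ and $F$, then for $0\le t\le L$ and $\nu\in\{0,1,2\}$,*
$$N^t(F/\lambda)^\nu u\le4u'+(2\tau/n)\mathbf 1. \tag{16}$$

**Proof** Cheapness gives $q(F)\le1/10$ and
$$\|F\|\le\sqrt{2|F|}\le\lambda/(8L)\le\gamma\lambda/8 .$$
Any modification within $F$ has norm at most $\|F\|$. By Weyl's inequality, the ratio of the two largest eigenvalues of the modified graph is at most $(1-7\gamma/8)/(1-\gamma/8)\le1-\gamma/2$. This proves the first claim.

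For the union, we have
$$\lambda-\gamma\lambda/8\le\langle u',Au'\rangle\le\lambda-\gamma\lambda\big(1-\langle u,u'\rangle^2\big),$$
so $\langle u,u'\rangle\ge1/2$. Let $N'=(I+A'/\lambda)/2$. Since $N'\ge N$, $A'\ge F$ and $u'\ge0$,
$$N^t(F/\lambda)^\nu N^Lu'\le(N')^t(A'/\lambda)^\nu(N')^Lu'\le\Big(1+\frac1{8L}\Big)^{2L+2}u'\le2u' .$$
Finally, $N^Lu'$ differs from $\langle u,u'\rangle u$ by a vector of norm at most $\rho^L\le\tau/n$, and $\|N^t(F/\lambda)^\nu\|\le1$. This gives (16). ■

**Lemma 12** *Let finitely many items have values $f_e\ge0$ and costs $c_e\ge0$. If every set of cost at most $1/2$ has value less than $1$, then $\Phi(f)\le4\sum_ec_e+1$.*

**Proof** Let $\bar f_e=\min\{1,f_e\}$. The items with $\bar f_e\le4c_e$ contribute at most $4\sum_ec_e$ to $\Phi(f)$. Suppose the others contributed at least $1$. A minimal subset of them with $\bar f$-value at least $1$ would have $\bar f$-value below $2$, and hence cost below $1/2$. This contradicts the hypothesis. ■

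### C.3 The leading entries

Fix a node $v$. Let $F$ join $v$ to a set $J\not\ni v$. If $F$ is cheap, then (14) and (16), with $t=0$ and $\nu=1$, give
$$u(J)<33\lambda\tau_v. \tag{17}$$
Apply Lemma 12 to the nodes $j\neq v$, with values $u_j/(33\lambda\tau_v)$ and costs $c_{vj}$. Adding $1$ for the coordinate $v$, we get $\Phi(u/(33\lambda\tau_v))\le4c_v+2$. Summing over $v$,
$$H_k\le n^2/\lambda^2+33(4\tilde R+2n).$$
This proves part 2.

For part 1, it remains to show that $\tilde R\ge n$ for the task $\mathrm{Top}_k$. Otherwise some $v$ has $c_v<1$, so the set of all pairs containing $v$ is cheap. Let $A'$ join $v$ to every other node, and let $A''$ isolate $v$. Then $u''_v=0$. Cheapness forces $\lambda>11$, so $u_v\le\|u\|_1/11$ by (1). Since $\|u\|_1/\lambda\ge\tau$, (16) gives $u'_v\ge\tau/5$.

With probability at least $0.6$, one output $\hat u$ is valid for all of $A,A',A''$. Comparing with $\hat u_{(k)}$ shows that $u'_{(k)},u''_{(k)}\le2\tau$. Validity for $A''$ then gives $\hat u_v\le2\epsilon\tau$. Validity for $A'$ gives $\hat u_v\ge(1-\epsilon)\tau/5-2\epsilon\tau$. These bounds are incompatible for $\epsilon\le1/100$. This proves part 1.

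### C.4 A single entry

Here $\tau=u_s$. By (1), $[N^t]_{si}\le[N^L]_{si}+2\rho^L$ for $t>L$. Therefore
$$w\le\sum_{t=0}^LN^te_s+(2u_s/n)\mathbf 1 .$$
Combining this with (14) and (16), every cheap $F$ satisfies
$$\langle w,(F/\lambda)^\nu u\rangle\le17(L+1)u_s+2u_s<U:=40Lu_s\qquad(\nu=0,1,2). \tag{18}$$

**Direct edges:** Apply Lemma 12 to the ordered pairs $i\ne j$, with values $w_iu_j/(\lambda U)$ and costs $c_{ij}$. Its hypothesis follows from (18) with $\nu=1$. By (18) with $\nu=0$, the diagonal values sum to less than $1$. Hence
$$\sum_{i,j}\min\Big\{1,\frac{w_iu_j}{\lambda u_s}\Big\}\le40L(4\tilde R+2)=O(L\tilde R).$$

**Paths of length two:** Put $\kappa=2\tilde R/n\ge128/n$. At least $n/2$ nodes have $c_v\le\kappa$. We show that $\min\{D_1,D_2\}=O(L\kappa)$.

Suppose first that $\kappa\ge1/2$. Fix a node $v$ with $c_v\le\kappa$, and fix $g>0$. There cannot be sets $J_1,J_2\not\ni v$, each costing at most $1/2$ to join to $v$, such that
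$$w(J_1)\ge\lambda g\qquad\text{and}\qquad u(J_2)\ge\lambda U/g .$$
Otherwise, joining $v$ to $J_1\cup J_2$ would give a cheap $F$ with $\langle w,F^2u\rangle\ge[Fw]_v[Fu]_v\ge\lambda^2U$, contrary to (18). By Lemma 12,
$$\min\Big\{\Phi\Big(\frac w{\lambda g}\Big),\ \Phi\Big(\frac{gu}{\lambda U}\Big)\Big\}\le4\kappa+2\le8\kappa .$$
As $g$ ranges from $0$ to $\infty$, the first function decreases continuously from a positive limit to $0$. The second increases continuously from $0$ to a positive limit. At a point where they are equal, both are at most $8\kappa$. Thus $D_2\le8\kappa+40L\cdot8\kappa$.

Suppose next that $\kappa<1/2$. Let $r=\lfloor1/\kappa\rfloor\le n/128$. Choose $r$ nodes with $c_v\le\kappa$, avoiding the at most two nodes for which $w_v>\|w\|_1/2$ or $u_v>\|u\|_1/2$. The set $F$ of all pairs that meet a chosen node is cheap, and
$$\langle w,F^2u\rangle=\langle Fw,Fu\rangle\ge r\|w\|_1\|u\|_1/4 .$$
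By (18), $D_1\le160L/r\le320L\kappa$.

In both cases $n\min\{D_1,D_2\}=O(L\tilde R)$. Therefore $H^s=O(L\tilde R)=O(L^3)(R+1)$, which proves part 3. ■

## Appendix D. Proof of Proposition 8

Let $c>0$ be a small absolute constant, and choose $C$ large in terms of $c$. Split the nodes into halves $V_1\ni s$ and $V_2$, with normalized indicator vectors $f_1,f_2$. Under the distribution $\mathcal D_\pm$, edges appear independently with probability $\frac12\pm\delta$ inside $V_1$ and $\frac12\mp\delta$ inside $V_2$. There are no edges between the halves. Put
$$\sigma=n/4+\delta n/2,\qquad\bar A=\sigma f_1f_1^\top+(\sigma-\delta n)f_2f_2^\top .$$
Hoeffding's inequality, with a union bound over a net of the sphere, shows that $A\sim\mathcal D_+$ satisfies $\|A-\bar A\|=O(\sqrt n)$ and $|d_s-\sigma|\le cn$ with probability $1-e^{-\Omega(n)}$. Call such a graph *typical*. It has $\gamma=\Theta(\delta)$.

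**Checking is cheap:** Fix a typical $A$. Let $A'$ differ from it in at most $c\delta n^2$ entries, of which at most $cn$ lie in row $s$. Then $E=A'-\bar A$ satisfies
$$\|E\|=O(\sqrt{c\delta}\,n),\qquad|f_a^\top Ef_b|=O(c\delta n)\quad(a,b\in\{1,2\}).$$
In particular, $\lambda'\ge f_1^\top A'f_1\ge\sigma-O(c\delta n)$. Write $u'=\alpha f_1+\beta f_2+v$, with $v\perp f_1,f_2$. Projecting the eigenvector equation gives $\|v\|\le\|E\|/\lambda'=O(\sqrt{c\delta})$. Consequently,
$$\lambda'=\langle u',A'u'\rangle\le\sigma-\beta^2\delta n+O(c\delta n).$$
Thus $\beta^2=O(c)$, $\|u'-f_1\|=O(\sqrt c)$, and
$$u'_s=\langle A'e_s,u'\rangle/\lambda'=(1\pm O(\sqrt c))\sqrt{2/n}.$$
For small $c$, the answer $\sqrt{2/n}$ is valid for all such $A'$, including $A$.

Now compare the input with $A$ at $O(1/(c\delta))$ uniform entries and at $O(1/c)$ uniform entries of row $s$. Output $\sqrt{2/n}$ if all of them agree, and otherwise read the whole matrix. This algorithm succeeds with probability $0.9$ on every input with positive gap. Hence $\mathrm{Opt}(\mathrm{Node}_s,A)=O(1/\delta)$.

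**Estimating is expensive:** With probability $1-e^{-\Omega(n)}$, we have $u_s>0$ under $\mathcal D_+$ and $u_s=0$ under $\mathcal D_-$. A correct algorithm therefore distinguishes the two distributions with constant advantage. Each new query contributes $O(\delta^2)$ to the Kullback–Leibler divergence between its two transcript distributions. By the chain rule and Pinsker's inequality, it makes $\Omega(\delta^{-2})$ expected queries under $\mathcal D_+$. Atypical graphs contribute at most $n^2e^{-\Omega(n)}$ to this expectation, so the bound holds on some typical $A$. ■
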